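# Beyond Sums: Distinct Elements and Connectivity with Concurrent Shufflers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tenenbaum, Kaplan, Mansour and Stemmer showed that $\log n$ concurrent shufflers suffice for private continual summation over $n$ users with polylogarithmic error. We show that this guarantee does not extend to two basic statistics which a trusted curator tracks by reducing them to summation.

For the number of distinct elements, the optimal error with any fixed number $k$ of shufflers is $\Theta\big(n(\log\log n)^{2k}/(\log n)^{3k}\big)$. Reaching error $n^{1-\Omega(1)}$ takes $\Theta(\log n)$ shufflers. Once $k$ exceeds a fixed power of $\log n$, the optimal error is $\tilde\Theta(\sqrt{n/k})$. For the number of connected components of a growing graph, the optimal error is $\tilde\Theta(n/k)$. Both problems therefore need $\tilde\Omega(n)$ shufflers for polylogarithmic error. The lower bounds allow adaptively chosen batches and encoders, and any number of messages.

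## 1 Introduction

The accuracy attainable under differential privacy (Dwork et al., 2006) depends on whom the users trust. In the *centralized model* a curator sees their data. In the *shuffle model* (Bittau et al., 2017; Cheu et al., 2019) they trust only a device that mixes their messages before the server receives them.

Under *continual observation*, users arrive one at a time and the server publishes an estimate after each arrival. A curator can maintain a running sum with polylogarithmic error (Dwork et al., 2010; Chan et al., 2011), and other statistics reduce to this task. To count distinct elements, the curator sums the indicators of first occurrences (Bolot et al., 2013). To count connected components, it sums the indicators of edges that join two components, an instance of the difference-sequence method (see Fichtenberger et al., 2021). In both cases one user affects only $O(1)$ of the indicators.

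Tenenbaum et al. (2023) introduced the *concurrent shuffle* model. Here $k$ shufflers collect messages from overlapping batches of consecutive users, and a shuffler reports only when its batch ends. They proved that the optimal error for summation is $\tilde\Theta(n^{1/(2k+1)})$, which is polylogarithmic for $k=\log n$. They closed by proposing that the model be applied to other problems. Statistics that a curator reduces to a sum are the natural first candidates, and we determine how far the model goes for the two above.

### 1.1 Our contributions

The table lists optimal errors for constant $\varepsilon$. The first row is due to Tenenbaum et al. (2023).

| Statistic | Fixed $k$ | $k\ge C\log^7 n$ | Shufflers for polylogarithmic error |
|---|---|---|---|
| Sum | $\tilde\Theta(n^{1/(2k+1)})$ | polylogarithmic | $O(\log n)$ |
| Distinct elements | $\Theta\big(n(\log\log n)^{2k}/(\log n)^{3k}\big)$ | $\tilde\Theta(\sqrt{n/k})$ | $\tilde\Theta(n)$ |
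| Connected components | $\tilde\Theta(n)$ | $\tilde\Theta(n/k)$ | $\tilde\Theta(n)$ |

• **Distinct elements with few shufflers:** For fixed $k$ our bounds match up to a constant factor (Theorems 3.2 and 4.3). For every $k=o(\log n)$ they give optimal error $n\,(k/\log n)^{(3\pm o(1))k}$, which is $n^{1-o(1)}$. With $\Theta(\log n)$ shufflers the error drops to $n^{1-\Omega(1)}$.

• **Distinct elements with many shufflers:** We prove a lower bound of $\Omega(\sqrt{n/k})$ for all $k$ up to a constant fraction of $n$ (Theorem 4.2). An adaptive algorithm matches it up to logarithmic factors when $k\ge C\log^7n$ (Theorem 3.3).

• **Connected components:** The error lies between $\Omega(n/(k\log n))$ and $O(n/k+\log^3n)$ (Theorem 5.1). The algorithm uses each shuffler once. Thus reusing shufflers, which is the source of the gain for sums, is worth at most logarithmic factors here.

To our knowledge, the best previous lower bounds for both problems in this model were those inherited from summation. These are at most polylogarithmic once $k\ge\log n$.

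The proofs are collected in the appendices.

### 1.2 Further related work

For the centralized model, see Ghazi et al. (2023) on continual distinct counting and Harrison and Leeman (2026) on lower bounds for counters. For a single distinct count, Chen et al. (2021) prove nearly linear lower bounds in the non-interactive local and single-message shuffle models. Balcer et al. (2021) prove a bound of $\Omega(\sqrt n)$ for shuffle protocols that stay private when users drop out. Hehir et al. (2023) study mergeable private sketches.

Without such restrictions, one shuffler can evaluate any centralized mechanism (Bitansky et al., 2025). It could therefore deliver all $n$ estimates with polylogarithmic error at the end of the stream. Our lower bounds measure the cost of delivering them on time.

We build on several earlier ideas.

- That a long batch leaves one fewer shuffler for the users inside it is the basis of the lower bound of Tenenbaum et al. (2023). Our binomial recursions follow Bentley and Saxe (1980).
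- Polynomial approximation and moment matching were used for distinct counting by Wu and Yang (2019) and Chen et al. (2021). Lemmas 3.1 and B.6 adapt the small-error approximation theory of OR (Kahn et al., 1996; Buhrman et al., 1999). Our debiasing step is the discrete form of Laplace deconvolution (see Calmon et al., 2025).
- Lemma B.5 is a version of the simulation of private protocols by randomized response (Kairouz et al., 2015; Vadhan and Wang, 2021).
- The hardness of two-party inner product is due to McGregor et al. (2010) and was sharpened by Haitner et al. (2022). Lemmas B.3 and B.4 follow the method of McGregor et al.
- Chen et al. (2021) obtained nearly linear two-party error from sums of inner products modulo 2. Ivanyos et al. (2012) reduced inner product to connectivity in communication complexity.

## 2 Background and preliminaries

Throughout, $\varepsilon>0$ is fixed, $n$ is sufficiently large, and $n^{-O(1)}\le\delta\le1/(n\log n)$. The lower bounds also hold for every smaller $\delta$. Logarithms are natural unless marked. The positive constants $c,C$ may change from line to line. They depend only on $\varepsilon$ and, in upper bounds, on the exponent in $\delta\ge n^{-O(1)}$. A tilde hides powers of $\log n$.

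### 2.1 Concurrent shuffle privacy

User $t\in[n]$ arrives at time $t$ with input $x_t$. A *batch* is an interval of users. At each time the server may open batches on idle shufflers, fixing their lengths. The arriving user applies a randomized encoder to $x_t$ for each open batch and sends the resulting messages to its shuffler. When a batch ends, the server receives the multiset of its messages. The server then outputs its estimate for time $t$. With $k$ shufflers, each user lies in at most $k$ batches.

As in Tenenbaum et al. (2023), every execution of an encoder uses its own independent coins. We let the server be randomized, and we let encoders depend on $t$ and on everything the server has seen. Message spaces are countable.

The *transcript* $T$ consists of the server's coins followed by the batch outputs in order of ending time, with ties broken by shuffler index. An algorithm is *$(\varepsilon,\delta)$-CSDP* if
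$$\Pr[T(x)\in E]\le e^{\varepsilon}\Pr[T(x')\in E]+\delta$$
for every event $E$ and all inputs $x,x'$ that differ in one position.

The coins used for a batch affect nothing until that batch reports. This gives the following property.

**Fact 2.1.** A prefix of the transcript determines which batch $B$, if any, reports next. Given the prefix, the law of that report depends on the input only through $(x_t)_{t\in B}$.

### 2.2 The two problems

In *distinct elements*, $x_t\in U\cup\{\bot\}$ for a finite set $U$ with $|U|\ge n$. The target at time $t$ is the number of distinct items of $U$ among $x_1,\dots,x_t$.

In *connected components*, $x_t$ is $\bot$ or an edge on the vertex set $[n]$. The target is the number of components of the graph formed so far.

An algorithm has *error $\alpha$* if, on every input, with probability at least $2/3$ all $n$ estimates are within $\alpha$ of their targets.

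### 2.3 What one batch can release

A batch can *release* a randomized value $V$ if the following holds for every $\sigma>0$. There are encoders, a decoder and a simulator such that, on every input, the pair (batch output, decoded value) is within total variation distance $\sigma$ of $(\mathrm{Sim}(V),V)$. We use two known results.

**(R1)** A batch can release any finite list of counts $|\{t\in B:x_t\in S\}|$, each with independent discrete Laplace noise added. All its users run the same encoder (Ishai et al., 2006; Balle et al., 2020).

**(R2)** A batch can release any function, with finite domain, of its users' inputs. Here the encoder may depend on the user's position (Bitansky et al., 2025). Noise of finite support can be included by letting the first user sample it as part of its input.

We analyze our algorithms as if releases were exact, aiming for $(\varepsilon,\delta/2)$-privacy. A hybrid argument over the batches, with $\sigma$ small enough, then gives $(\varepsilon,\delta)$-CSDP and changes the success probability by $o(1)$.

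With (R2) we use symmetric truncated discrete Laplace noise. Suppose one user changes $O(\log n)$ integer values, each by at most its sensitivity $S$. By basic composition, independent zero-mean noise of magnitude $O(S\log^2n)$ on each value gives $(\varepsilon/2,\delta/4)$-privacy. We call this *bounded noise for sensitivity $S$*.

Finally, let $i^-$ denote the integer $i\ge1$ with its lowest nonzero binary digit cleared. For $i\le b$, the chain $i,i^-,(i^-)^-,\dots$ reaches $0$ in at most $1+\log_2b$ steps. Each integer lies in at most $1+\log_2b$ of the intervals $(i^-,i]$ with $i\le b$.

## 3 Distinct elements with concurrent shufflers

### 3.1 Few shufflers

Suppose a prefix of the stream is a union of $m$ batches, each of which releases a noisy histogram. The server learns the frequency of each item up to a sum of $m$ noises, and must estimate how many frequencies are nonzero. The next lemma allows $m$ to be nearly $\log^3n$.

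**Lemma 3.1.** Let $v,L\ge1$ be integers. Let $Z$ be a sum of $v$ independent variables, each taking the value $j\in\mathbb Z$ with probability proportional to $e^{-\varepsilon|j|/2}$. There is a function $\phi_{v,L}:\mathbb Z\to\mathbb R$ such that:

1. $\mathbb E\,\phi_{v,L}(Z)=1$, and $|\mathbb E\,\phi_{v,L}(s+Z)|\le e^{-L}$ for all integers $s\ge1$.
2. $\mathbb E\,\phi_{v,L}(s+Z)^2\le\exp\big(CL+C(vL^2)^{1/3}\big)$ for all integers $s\ge0$.

We want as many prefixes as possible to be unions of at most $m$ batches. Define a schedule $\mathcal S(k,m)$ on $M(k,m)=\binom{k+m}{k}-1$ blocks of users. It is empty if $k=0$ or $m=0$. Otherwise:

- One batch covers the first $M(k-1,m)+1$ blocks.
- The schedule $\mathcal S(k-1,m)$ runs on all but the last of those blocks.
- The schedule $\mathcal S(k,m-1)$ runs on the remaining $M(k,m-1)$ blocks.

By induction, $\mathcal S(k,m)$ uses at most $k$ shufflers. Also by induction, for each $j$ the first $j$ blocks are the disjoint union of a set $\mathcal C_j$ of at most $m$ batches.

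To avoid splitting a user's privacy budget among its batches, we assign each item to just one of these prefixes.

> **Algorithm 1.** Let $M=M(k,m)$ and $L=\lceil\log M\rceil$.
>
> 1. Split the users into $M$ nearly equal blocks and run $\mathcal S(k,m)$. Draw a public uniformly random function $f:U\to[M]\times[n]$.
> 2. For each $j$ with $B\in\mathcal C_j$ and each $u\in[n]$, batch $B$ releases the number of its users with $f(x_t)=(j,u)$. It uses (R1) with the noise of Lemma 3.1.
> 3. After block $j$, let $Y_{j,u}$ be the sum of the counts for $(j,u)$ over $B\in\mathcal C_j$. Update the estimate, initially $0$, to
> $$M\sum_{u\in[n]}\big(1-\phi_{|\mathcal C_j|,L}(Y_{j,u})\big).$$

**Theorem 3.2.** Let $1\le k\le c\log n$ and $\lambda=(\log n)/k$. For a suitable $m$, Algorithm 1 is $(\varepsilon,\delta)$-CSDP and has error at most
$$n\left(\frac{C\log^2\lambda}{\lambda^3}\right)^k.$$

### 3.2 Many shufflers

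With more shufflers we can afford a batch for each of $b$ prefixes of a window. Such a batch knows which items are new within the window, but not which occurred before it. The server supplies that information as public weights. The weight $g_W(u)$ is an unbiased estimate of the indicator that $u$ did not occur before window $W$. Weights get noisier with each level of recursion, but windows shrink faster.

> **Algorithm 2.** Let $b=\lfloor k/\lceil\log_2n\rceil\rfloor$ and $\Lambda=\lceil C\log^3n\rceil$. The root window is $[n]$, with all weights equal to $1$. Process a window $W$ of depth $j$ and size at least $2$ as follows.
>
> 1. Split $W$ into $\min(b,|W|)$ nearly equal consecutive children. Let $W_i$ be the union of the first $i$ children, and let $a_{W,i}(u)$ indicate that $u$ occurs in $W_i$. When $W$ begins, open every $W_i$ as a batch.
> 2. Using (R2), batch $W_i$ releases:
>    - (a) the value $a_{W,i}(u)-a_{W,i^-}(u)$ for each $u\in U$, with bounded noise for sensitivity $1$;
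>    - (b) the value $\sum_ug_W(u)\big(a_{W,i}(u)-a_{W,i^-}(u)\big)$, with bounded noise for sensitivity $2\Lambda^j$.
> 3. Sum the releases along the chain $i,i^-,\dots$ to obtain $\hat a_{W,i}(u)$ from (a) and $\hat s_{W,i}$ from (b). Both are $0$ for $i=0$.
> 4. Process the $i$-th child with weights $g_W(u)\big(1-\hat a_{W,i-1}(u)\big)$.
>
> At time $t$, output $\sum_W\hat s_{W,i(W)-1}$. The sum is over windows of size at least $2$ that contain $t$, and $i(W)$ is the index of the child containing $t$.

The weights of a window depend only on batches that end before it begins, so they are available when needed.

**Theorem 3.3.** For $C\log^7n\le k\le n$, Algorithm 2 uses at most $k$ shufflers, is $(\varepsilon,\delta)$-CSDP, and has error $O(\sqrt{n/k}\,\log^{6.5}n)$.

## 4 Lower bounds

By (R2), a batch acts like a curator for its own users. A lower bound must therefore find users who have not yet appeared together in a completed batch. The server chooses batches adaptively, so we cannot know in advance who these users are. We plant many independent hard instances, placed so that no schedule can handle all of them.

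A *test* $Q$ consists of a deadline $t_Q$ and disjoint sets of positions $P_1,\dots,P_m\subseteq[t_Q]$, called *parties*. A batch *spoils* $Q$ if it ends by time $t_Q$ and meets at least $\min(m,2)$ of the parties. The test *survives* if no batch spoils it. If a one-party test survives, the server has heard nothing about that party by the deadline. If a larger test survives, each report up to the deadline involves at most one party.

A family of tests on disjoint positions is *unavoidable* if, whenever each position lies in at most $k$ batches, some test survives.

**Lemma 4.1.** Let $k,h,w\ge1$ and $m\ge2$.

1. There is an unavoidable family of $k+1$ two-party tests, with parties of size $w$, on $2(k+1)w$ positions.
2. There is an unavoidable family consisting of one-party tests with parties of size $h$ and $m$-party tests with parties of size $w$, on
$$\binom{k+m-1}{k}(h+1)+\binom{k+m-1}{k-1}(mw+1)$$
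positions.

In the first family we give the two parties of each test random sets. The size of their union is determined by an inner product, which remains uncertain at scale $\sqrt w$.

**Theorem 4.2.** For $1\le k\le cn$, every $(\varepsilon,\delta)$-CSDP algorithm for distinct elements with $k$ shufflers has error $\Omega(\sqrt{n/k})$.

In the second family we spread each item over the $m$ parties according to one of two distributions. They differ in the probability that the item is absent, but their first $\log n$ moments agree. Switching a single item from one distribution to the other changes the server's view so little that we can switch all the items, one at a time.

**Theorem 4.3.** For $1\le k\le c\log n$, every $(\varepsilon,\delta)$-CSDP algorithm for distinct elements with $k$ shufflers has error at least
$$n\left(\frac{c\,k\,(k+\log\log n)^2}{\log^3n}\right)^k.$$

For fixed $k$ this matches Theorem 3.2 up to a constant. In general it is at least $n(c/\lambda^3)^k$, where $\lambda=(\log n)/k$.

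## 5 Connected components

The simplest use of $k$ shufflers is to start all of them at time $1$ and let one report every $n/k$ steps. For connected components this is nearly optimal. Two parties can encode an inner product modulo 2 as the connectivity of a graph with $O(\log n)$ edges, and privacy hides that bit almost perfectly. Each test in Lemma 4.1(1) has room for $\Omega(n/(k\log n))$ such graphs.

**Theorem 5.1.** For $1\le k\le n$, there is an $(\varepsilon,\delta)$-CSDP algorithm for connected components with $k$ shufflers and error $O(n/k+\log^3n)$. For $1\le k\le cn/\log n$, every such algorithm has error $\Omega(n/(k\log n))$.

## 6 Concluding remarks

A curator tracks sums, distinct elements and connected components with the same counter. With a large enough polylogarithmic number of concurrent shufflers, their optimal errors are $\tilde\Theta(1)$, $\tilde\Theta(\sqrt n)$ and $\tilde\Theta(n)$.

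For distinct elements with $c\log n<k<C\log^7n$, we know only that the error lies between $\Omega(\sqrt{n/k})$ and $n^{1-\Omega(1)}$. The two algorithms based on (R2) use position-dependent encoders, and we make no claim about their efficiency or their resistance to colluding users. Our lower bounds concern information-theoretic privacy, and they use the independence of coins across batches through Fact 2.1.

## A Missing proofs from Section 3

**Proof of Lemma 3.1.** Write $\operatorname{sinc}y=(\sin y)/y$ and set
$$p(z)=\prod_{i=1}^L\Big(1-\frac zi\Big)\cdot\Big(\operatorname{sinc}\big(e\sqrt{z/L}\big)\Big)^{2L}.$$
Since sinc is even, $p$ is entire and real on the real line. We have $p(0)=1$ and $p(1)=\dots=p(L)=0$. For integers $s>L$,
$$|p(s)|\le\binom{s-1}{L}\Big(\frac L{e^2s}\Big)^L\le e^{-L}.$$

We next bound $p$ off the positive axis. The product over $i$ has modulus at most $(|z|+L)^L/L!\le(2e)^L\max(1,|z|/L)^L$. Also, $|\operatorname{sinc}y|\le e^{|\operatorname{Im}y|}\min(1,1/|y|)$. If $z=s+\zeta$ with $s\ge0$ and $\zeta\in\mathbb C$, then $(\operatorname{Im}\sqrt z)^2=(|z|-\operatorname{Re}z)/2\le|\zeta|$. Together these give
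$$|p(s+\zeta)|\le\exp\big(2L+6\sqrt{L|\zeta|}\big).\tag{1}$$

Let $\rho=e^{-\varepsilon/2}$, $\beta=\rho/(1-\rho)^2$, and $\Delta g(y)=g(y+1)-2g(y)+g(y-1)$. Define
$$\phi_{v,L}=(1-\beta\Delta)^vp.$$
The operator $1-\beta\Delta$ maps the mass function $\frac{1-\rho}{1+\rho}\rho^{|j|}$ to the point mass at $0$. Summing by parts $v$ times gives $\mathbb E\,\phi_{v,L}(s+Z)=p(s)$, where all sums converge absolutely by (1). This proves item 1.

For $j\ge1$, the mean value theorem gives $\Delta^jp(y)=p^{(2j)}(y')$ for some $y'$ with $|y'-y|\le j$. Apply Cauchy's estimate on the circle of radius $j^2/L$ around $y'$. Using (1) and
$$\sqrt{L(|Z|+j+j^2/L)}\le\sqrt{L|Z|}+L/2+3j/2,$$
we get
$$|\Delta^jp(s+Z)|\le\Big(\frac{4e^9L^2}{j^2}\Big)^j\exp\big(5L+6\sqrt{L|Z|}\big).$$
Now expand $(1-\beta\Delta)^v$. Since $\binom vj j^{-2j}\le v^j/(j!)^3$ and $\sum_jx^j/(j!)^3\le e^{3x^{1/3}}$,
$$|\phi_{v,L}(s+Z)|\le\exp\big(5L+6\sqrt{L|Z|}+C(vL^2)^{1/3}\big).$$
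For $0<t\le\varepsilon/4$ we have $\mathbb Ee^{t|Z|}\le2e^{Cvt^2}$ and $12\sqrt{L|Z|}\le t|Z|+36L/t$. Squaring the last display and taking $t=\min(\varepsilon/4,(L/v)^{1/3})$ proves item 2. ∎

**Proof of Theorem 3.2.** The batches in $\mathcal C_j$ are disjoint, so each user contributes to at most one count in the whole run. Changing one input changes the vector of counts by at most $2$ in $\ell_1$. Hence the released values are $(\varepsilon,0)$-private.

Take $m=k\lfloor c_0\lambda^3/\log^2\lambda\rfloor$ for a small constant $c_0$. The assumption on $k$ lets us take $\lambda$ larger than any given constant. Then $m\ge2k$, $M\ge(m/k)^k$ and $L\le4k\log\lambda$. Consequently,
$$L+(mL^2)^{1/3}\le\Big(\frac{4\log\lambda}{\lambda}+(16c_0)^{1/3}\Big)\log n.$$
We choose the constants so that $M\le n^{0.01}$ and the second moment in Lemma 3.1 is at most $n^{0.01}$.

Fix $j$. Let $D$ be the number of distinct items in the first $j$ blocks. Let $K$ be the number of pairs $(j,u)$ to which $f$ maps at least one of these items. Then $\mathbb EK=n\big(1-(1-\frac1{Mn})^D\big)$, so
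$$D-n/M\le M\,\mathbb EK\le D.$$
By McDiarmid's inequality, $|K-\mathbb EK|\le n^{0.6}$ except with probability $2e^{-2n^{0.2}}$.

Given $f$, the $n$ terms of the sum in step 3 are independent. By Lemma 3.1, their sum has mean within $e^{-L}K\le K/M$ of $K$, and variance at most $n^{1.01}$. By Chebyshev's inequality it is within $n^{0.6}$ of its mean except with probability $n^{-0.19}$.

By a union bound, with probability $1-o(1)$ all $M$ updates have error at most $n/M+K+2Mn^{0.6}=O(n/M)$. Between updates the target changes by at most $\lceil n/M\rceil$. The theorem follows from $M\ge(m/k)^k$. ∎

**Proof of Theorem 3.3.** There are at most $H=\lceil\log_bn\rceil$ levels of windows with batches. Each user therefore lies in at most $bH\le k$ batches. A chain adds $O(\log n)$ bounded noises. So for a large enough constant in $\Lambda$, a window $W$ of depth $j$ always satisfies
$$|1-\hat a_{W,i}(u)|\le\Lambda,\qquad|g_W(u)|\le\Lambda^j,\qquad\Big|\hat s_{W,i}-\sum_ug_W(u)a_{W,i}(u)\Big|\le\Lambda^{j+1}.$$

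*Privacy.* Each sequence $a_{W,\cdot}(u)$ has at most one step from $0$ to $1$. Changing one user moves, creates or removes this step for at most two items, in at most $H$ windows. This affects at most $4H(1+\log_2b)=O(\log n)$ values of type (a), each by $1$. Given all releases of type (a), the weights are fixed. Then $O(\log n)$ values of type (b) are affected, each by at most $2\Lambda^j$. Composing the two types gives $(\varepsilon,\delta/2)$-privacy.

*Accuracy.* For fixed $W$, the weights $g_W(u)$ are independent across $u$. Each is a product of independent unbiased factors, one for each ancestor of $W$. Hence $\mathbb Eg_W(u)$ is the indicator that $u$ does not occur before $W$. The intervals $W_{i(W)-1}$ partition $[t-1]$, so
$$\sum_W\sum_u\mathbb E[g_W(u)]\,a_{W,i(W)-1}(u)$$
is the target at time $t-1$. This is within $1$ of the target at time $t$.

A window of depth $j$ and size at least $2$ has $n/b^j>1$ and size at most $2n/b^j$. By Hoeffding's inequality, its weighted count deviates from its mean by $O\big(\Lambda^j\sqrt{(n/b^j)\log n}\big)$, except with probability $n^{-3}$. At the root the deviation is zero. The assumption on $k$ gives $b\ge4\Lambda^2$. So with probability $1-o(1)$, every error is at most
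$$1+\Lambda+\sum_{j\ge1}O\big(\Lambda^{j+1}\sqrt{n/b^j}\big)=O\big(\Lambda^2\sqrt{n/b}\big)=O\big(\sqrt{n/k}\,\log^{6.5}n\big).\qquad∎$$

## B Missing proofs from Section 4

### B.1 Unavoidable families and adaptive schedules

**Proof of Lemma 4.1.** For item 1, split the positions into $2(k+1)$ blocks of size $w$. Test $j$ has blocks $j$ and $k+1+j$ as its parties, and its deadline is the end of the latter. A batch that spoils it must contain position $(k+1)w$ and end inside block $k+1+j$. At most $k$ batches contain that position, and each spoils at most one test.

For item 2, build a binary tree whose root has label $(k,m)$. A node labeled $(i,j)$ with $i,j\ge1$ has a left child $(i-1,j)$ and a right child $(i,j-1)$. There are $\binom{k+m-1}{k}$ leaves of type $(0,\cdot)$ and $\binom{k+m-1}{k-1}$ leaves of type $(\cdot,0)$. Assign an interval $I_v$ to each node $v$ as follows.

- A leaf of type $(0,\cdot)$ gets $h$ positions followed by one spare position.
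- A leaf of type $(\cdot,0)$ gets one spare position.
- An internal node gets a header $H_v$, then the interval of its left child, then that of its right child. The header reserves $w$ positions for each leaf of type $(\cdot,0)$ in the right subtree.

Each leaf defines a test whose deadline is the position just before its spare. For type $(0,\cdot)$, the single party is the leaf's $h$ positions. For type $(\cdot,0)$, the parties are its reserved positions in the $m$ headers at which the path from the root turns right. The total length is as stated.

Given the batches, walk down from the root, initially with no batch marked. At an internal node $v$, suppose some unmarked batch meets both $H_v$ and the right child's interval. That batch contains the left child's interval. Mark it and go left. If there is no such batch, go right.

At a node $v$ labeled $(i,j)$, exactly $k-i$ batches are marked, and all of them contain $I_v$. At the leaf we reach, the marked batches contain the spare position, so they end after the deadline.

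If the leaf has type $(0,\cdot)$, then $k$ marked batches contain its party, so no other batch meets it. If it has type $(\cdot,0)$, consider a batch that meets two of its parties. It meets the header of the higher of the two corresponding nodes, and also the interval of that node's right child. We turned right there, so the batch is marked. In both cases the test survives. ∎

For a test $Q$, let $T^Q$ be the transcript stopped just before the first report of a batch that spoils $Q$ or ends after $t_Q$. It is a function of $T$, so it is private. By Fact 2.1, $T^Q$ determines whether $Q$ survives. If $Q$ survives, then $T^Q$ is the whole transcript through time $t_Q$. *Whether or not $Q$ survives*, each report in $T^Q$ involves at most one party of $Q$. If $Q$ has only one party, no report in $T^Q$ involves it.

Call a random variable $V$ *$(\alpha,\xi)$-hidden* if, for every event $E$ determined by $T^Q$ and every function $g$,
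$$\Pr\big[E\text{ and }|g(T^Q)-V|\le\alpha\big]\le\tfrac12\Pr[E]+\xi.$$

**Lemma B.1.** Fill the tests of an unavoidable family with independent random inputs that use disjoint sets of items or vertices. Put $\bot$ elsewhere. Let $V_Q$ be the statistic of the input of $Q$ alone. Suppose each $V_Q$ is $(\alpha,\xi_Q)$-hidden for every fixing of the other tests' inputs, and $\sum_Q\xi_Q<1/6$. Then the algorithm does not have error $\alpha$.

**Proof.** Order the tests by deadline, and let $E_Q$ be the event that $Q$ is the first survivor. These events partition the probability space, and $E_Q$ is determined by $T^Q$. On $E_Q$, the estimate at time $t_Q$ is a function of $T^Q$. The target at that time is $V_Q$ plus a function of the other inputs.

Condition on those inputs and average. The probability that $E_Q$ occurs and all estimates are $\alpha$-accurate is at most $\frac12\Pr[E_Q]+\xi_Q$. The sum over $Q$ is less than $2/3$, so the guarantee fails on some fixed input. ∎

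We will use the following *two-point criterion*. Let $\omega$ be a fair bit, and let $I_0,I_1$ be intervals more than $2\alpha$ apart. Suppose $V\in I_\omega$ except with probability $\xi_1$, and the laws of $T^Q$ given $\omega=0$ and $\omega=1$ are within $\xi_2$ in $\ell_1$. Then $V$ is $(\alpha,\xi_1+\xi_2)$-hidden. Indeed, an accurate estimate identifies $\omega$ whenever $V\in I_\omega$, and every guess $\hat\omega(T^Q)$ satisfies $\Pr[E,\ \hat\omega=\omega]\le\frac12\Pr[E]+\xi_2$.

We also need a standard observation, a form of which appears in Tenenbaum et al. (2023).

**Lemma B.2.** Suppose $\mu'(S)\le e^\varepsilon\mu(S)+\delta$ and $\mu(S)\le e^{-2\varepsilon}\mu'(S)$. Then $\mu(S)\le\mu'(S)\le\delta/(1-e^{-\varepsilon})$.

**Proof.** The two assumptions give $\mu'(S)\le e^{-\varepsilon}\mu'(S)+\delta$. ∎

### B.2 Two parties

A random bit string is a *$\gamma$-source* if each bit, given the earlier bits, equals $1$ with probability in $[\gamma,1-\gamma]$. Fix $\gamma=1/(1+e^{4\varepsilon})$.

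**Lemma B.3.** Let $X,Y\in\{0,1\}^s$ be independent and uniform. In a two-party test $Q$, let the first party's input be a function of $X$ and the second party's a function of $Y$. Suppose flipping one bit changes at most two positions, and fix all other inputs. Then the law of $(X,Y)$ given $T^Q$ is within expected total variation distance $O(s\delta)$ of a pair of independent $\gamma$-sources, which may depend on $T^Q$.

**Proof.** By Fact 2.1, $\Pr[T^Q=\tau\mid X=x,Y=y]$ is a function of $(\tau,x)$ times a function of $(\tau,y)$. So $X$ and $Y$ are independent given $T^Q$.

By group privacy and averaging, the laws of $(T^Q,X_{<i})$ given $X_i=0$ and $X_i=1$ are $(2\varepsilon,O(\delta))$-indistinguishable. Apply Lemma B.2 with these parameters, and then Bayes' rule. It follows that $\Pr[X_i=1\mid T^Q,X_{<i}]\in[\gamma,1-\gamma]$ except with probability $O(\delta)$.

Clip all these conditional probabilities to $[\gamma,1-\gamma]$. This defines a $\gamma$-source, which can be coupled with $X$ bit by bit so that the two differ with probability $O(s\delta)$. Do the same for $Y$. ∎

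**Lemma B.4.** For independent $\gamma$-sources $X,Y\in\{0,1\}^s$ and $|\theta|\le\pi$,
$$\big|\mathbb Ee^{\mathrm i\theta\langle X,Y\rangle}\big|\le e^{-c\theta^2s}.$$

**Proof.** Assume $\theta\ne0$ and put $\zeta=1-\gamma(1-\cos(\theta/2))$. Choose $q=C/\theta^2\ge2$ so that $\zeta^{q/2}\le\gamma/2$. Let $F(x)=\mathbb Ee^{\mathrm i\theta\langle x,Y\rangle}$. We claim that
$$\sum_{x\in\{0,1\}^s}|F(x)|^q\le(1+\gamma/2)^s.$$

Conditioning on $Y_1$ gives $F(x_1,x')=p_0F_0(x')+p_1e^{\mathrm i\theta x_1}F_1(x')$. Here $p_0,p_1\ge\gamma$ sum to $1$, and $F_0,F_1$ come from $\gamma$-sources on $s-1$ bits. Fix $x'$. For at least one value of $x_1$, the two summands make an angle of at least $|\theta|/2$, or one of them is zero. For that value,
$$|F|^2\le p_0^2|F_0|^2+p_1^2|F_1|^2+p_0p_1\cos(\theta/2)\big(|F_0|^2+|F_1|^2\big)\le\zeta\big(p_0|F_0|^2+p_1|F_1|^2\big).$$
For the other value, the same bound holds without the factor $\zeta$. By Jensen's inequality,
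$$|F(0,x')|^q+|F(1,x')|^q\le(1+\gamma/2)\big(p_0|F_0(x')|^q+p_1|F_1(x')|^q\big).$$
The claim follows by induction on $s$. Since $\Pr[X=x]\le(1-\gamma)^s$ for every $x$,
$$\mathbb E|F(X)|\le\big((1-\gamma)(1+\gamma/2)\big)^{s/q}\le e^{-\gamma s/(2q)}.\qquad∎$$

**Proof of Theorem 4.2.** Use Lemma 4.1(1) with $w=\lfloor n/(2k+2)\rfloor$. Give each test its own $w$ items, and draw uniform $X,Y\in\{0,1\}^w$. Position $i$ of the first party holds item $i$ if $X_i=0$, and $\bot$ otherwise. Fill the second party from $Y$ in the same way. Then $V_Q=w-\langle X,Y\rangle$.

By Lemma B.4 and Fourier inversion, the inner product of two independent $\gamma$-sources takes each value with probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-c\theta^2w}\,d\theta=O(w^{-1/2}).$$
The assumption on $k$ lets us take $w$ larger than any given constant. So for a small constant $c'$, every interval of radius $c'\sqrt w$ has probability at most $1/2$. By Lemma B.3, $V_Q$ is $(c'\sqrt w,O(w\delta))$-hidden. Since $(k+1)w\delta=o(1)$, Lemma B.1 applies. ∎

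### B.3 Many parties

Let $\eta=e^{-2\varepsilon}$. Let $R(z,y)$ be the channel on $\{0,1\}^m$ that flips each bit independently with probability $\eta/(1+\eta)$. We write $\mu R$ for the output law when the input has law $\mu$, and likewise for other channels.

**Lemma B.5.** Let $P$ be an $(\varepsilon,\delta)$-private channel from $z\in\{0,1\}^m$ to sequences of bounded length. Suppose each prefix determines whether the sequence stops. Suppose also that the law of the next symbol depends on $z$ through at most one coordinate, which the prefix determines. Then for all distributions $\mu_0,\mu_1$,
$$\|\mu_0P-\mu_1P\|_1\le\|\mu_0R-\mu_1R\|_1+O(m\delta).$$

**Proof.** Assign each symbol to the coordinate it depends on, or to coordinate $1$ if there is none. The probability of a prefix $\tau$ then factors as $P_z(\tau)=\prod_iF^i_{z_i}(\tau)$. Define
$$G^i_a=\frac{F^i_a-\eta F^i_{1-a}}{1-\eta}\quad(a\in\{0,1\}),\qquad G_y=\prod_iG^i_{y_i}.$$
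Then $F^i_a=(G^i_a+\eta G^i_{1-a})/(1+\eta)$, so $P_z=\sum_yR(z,y)G_y$.

Let $P'$ be the channel that also stops at the first prefix where some $G^i_a$ is negative. Let $S_{i,a}$ be the set of such stopped prefixes with $G^i_a<0$. A symbol changes the factors of only one coordinate, so on $S_{i,a}$ the factors of all other coordinates are nonnegative.

Write $z^{i\to a}$ for $z$ with coordinate $i$ set to $a$. On $S_{i,a}$ we have $P_{z^{i\to a}}\le\eta P_{z^{i\to1-a}}$. Lemma B.2 gives $P_z(S_{i,a})=O(\delta)$ for every $z$. Thus early stopping has probability $O(m\delta)$, and it suffices to prove the lemma for $P'$.

Each $G_y$ is a linear combination of the $P_z$ with coefficients summing to $1$. So its total mass on the outputs of $P'$ is $1$. Let $N(y)$ be its total negative mass there. Writing $(\cdot)_-$ for the negative part, for $\tau\in S_{i,a}$ we have
$$\sum_yR(z,y)\,\big(G_y(\tau)\big)_-\le|G^i_a(\tau)|\prod_{j\ne i}F^j_{z_j}(\tau)\le\frac\eta{1-\eta}P_{z^{i\to1-a}}(\tau).$$
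Hence $\sum_yR(z,y)N(y)=O(m\delta)$ for every $z$. With $\nu=\mu_0-\mu_1$, we conclude that
$$\|\nu P'\|_1\le\sum_y|(\nu R)(y)|\,\big(1+2N(y)\big)\le\|\nu R\|_1+O(m\delta).\qquad∎$$

**Lemma B.6.** Let $d$ be an integer and let $1\le\ell\le d$. There are integers $r=\Theta(d^2/\ell)$ and $m=\Theta(d^3/\ell^2)$ with $m\ge r>d$, and distributions $\mu_0,\mu_1$ on strings in $\{0,1\}^m$ of weight at most $r$, such that
$$\mu_0(0^m)=1/A,\qquad\mu_1(0^m)=0,\qquad\|\mu_0R-\mu_1R\|_1\le e^{-3d}$$
for some $1\le A\le Ce^{\ell/4}$.

**Proof.** Let $r=1+\lceil C_1d^2/\ell\rceil$ for a large constant $C_1$, so that $r-1\ge C_1d$. Let $q$ be a polynomial of degree at most $d$ with $|q|\le1$ on $\{1,\dots,r\}$. The theorem of Coppersmith and Rivlin (1992) states that $|q|\le a_0e^{b_0d^2/(r-1)}$ on the real interval $[1,r]$, for universal constants $a_0,b_0$. The extremal growth property of Chebyshev polynomials then gives
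$$|q(0)|\le a_0e^{b_0d^2/(r-1)}\,e^{2d/\sqrt{r-1}}\le a_0e^{\ell/4}.$$

By duality, there is $\psi:\{0,\dots,r\}\to\mathbb R$ orthogonal to all polynomials of degree at most $d$, with $\psi(0)=1$ and $\sum_{s\ge1}|\psi(s)|\le a_0e^{\ell/4}$. Its positive and negative parts $\psi_+,\psi_-$ have the same mass $A\in[1,a_0e^{\ell/4}]$. Let $\mu_0$ draw a weight from $\psi_+/A$ and then a uniform string of that weight. Define $\mu_1$ in the same way from $\psi_-/A$.

Let $\nu=\mu_0-\mu_1$. For a set $S\subseteq[m]$ of size $j$, put
$$\nu_S=\sum_z\nu(z)\prod_{i\in S}z_i=\sum_s\frac{\psi(s)}A\binom sj\Big/\binom mj.$$
This is zero for $j\le d$, and it always has absolute value at most $2(r/m)^j$.

We can write $R(z,y)/R(0^m,y)=\prod_i(1+z_i\chi(y_i))$. Under $R(0^m,\cdot)$ the variables $\chi(y_i)$ are independent, with mean $0$ and a variance $\kappa$ that depends only on $\varepsilon$. By Cauchy–Schwarz and orthogonality,
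$$\|\nu R\|_1^2\le\sum_S\kappa^{|S|}\nu_S^2\le4\sum_{j>d}\binom mj\kappa^j\Big(\frac rm\Big)^{2j}\le4\sum_{j>d}\Big(\frac{e\kappa r^2}{md}\Big)^j.$$
For $m=\lceil\max(1,e^7\kappa)\,r^2/d\rceil$, the right side is at most $e^{-6d}$. ∎

**Proof of Theorem 4.3.** Apply Lemma B.6 with $d=\lceil\log n\rceil$ and $\ell=k+\log\log n\le d$. For an integer $h$ chosen below, put $N=\lceil Ah\rceil$ and $w=\lceil2Nr/m\rceil$. Use the family of Lemma 4.1(2).

*Length.* We have $\binom{k+m-1}{k-1}=\frac km\binom{k+m-1}{k}$ and $m\ge k$. So the family occupies at most
$$\Big(\frac{2em}k\Big)^k(h+2+kw)\le\Big(\frac{2em}k\Big)^k\Big(3+k+\frac{4kAr}m\Big)h$$
positions. Moreover, $Ar/m=O(e^{k/4}d^{1/4}\ell/d)\le C^k$. The length is therefore at most $(Cm/k)^kh$, and we can take
$$h=\big\lfloor n\,(k/(Cm))^k\big\rfloor.$$
Since $m=\Theta(d^3/\ell^2)$, it suffices to rule out error $h/5$.

Note that $m/k=O(\lambda^3)$, where $\lambda=(\log n)/k$. So $(Cm/k)^k\le n^{O(\log\lambda)/\lambda}$. For a small enough $c$ in the assumption on $k$, this gives $h\ge\sqrt n$, and hence $w\ge n^{1/3}$.

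*One-party tests.* According to a fair coin, fill the party with $h$ distinct items or with $\bot$. The stopped transcript is independent of the coin, so $V_Q$ is $(h/5,0)$-hidden.

*Tests with $m$ parties.* Give the test its own $N$ items and a fair bit $\omega$. Each item $u$ independently draws a pattern $z^u\sim\mu_\omega$. Party $i$ takes the items with $z^u_i=1$, keeping only the first $w$ if there are more. It pads this list with $\bot$ to length $w$ and arranges it in uniformly random order.

Each party is offered at most $Nr/m\le w/2$ items in expectation. By a Chernoff bound, no list is truncated except with probability $me^{-w/6}$. Without truncation, $V_Q=N$ when $\omega=1$. When $\omega=0$, the number of absent items is binomial with mean $N/A\ge h$. In that case $V_Q\le N-h/2$ except with probability $e^{-h/8}$.

To compare the two laws of $T^Q$, switch the items from $\mu_0$ to $\mu_1$ one at a time. In the step for item $u$, fix all other patterns and all inputs outside $Q$. The lists of party $i$ for $z^u_i=0$ and $z^u_i=1$ differ, as multisets, in at most one entry. Align the two lists, apply the same uniform permutation to both, and fix these permutations.

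The stream is now a function of $z^u$ in which bit $i$ controls at most one position, and that position lies in party $i$. By Fact 2.1, the channel $z^u\mapsto T^Q$ satisfies the hypotheses of Lemma B.5. So the step changes the law of $T^Q$ by at most $n^{-3}+O(m\delta)$ in $\ell_1$. By the two-point criterion, $V_Q$ is $(h/5,\xi_Q)$-hidden with
$$\xi_Q=N\big(n^{-3}+O(m\delta)\big)+me^{-w/6}+e^{-h/8}.$$

*Conclusion.* Each $m$-party test occupies $mw\ge2Nr$ positions, so together these tests use at most $n/(2r)$ items. No test uses more items than positions, so $|U|\ge n$ suffices. Finally,
$$\sum_Q\xi_Q=O(n\delta m/r)+o(1)=O(n\delta d/\ell)+o(1)=o(1),$$
because $\delta\le1/(n\log n)$ and $\ell\ge\log\log n$. Lemma B.1 completes the proof. ∎

## C Missing proof from Section 5

**Proof of Theorem 5.1.**

*Upper bound.* Let $K_t$ be the number of components at time $t$, so $K_0=n$. Let $t_j=\lceil jn/k\rceil$. For $j\in[k]$, shuffler $j$ runs the single batch $[1,t_j]$. Using (R2), it releases $K_{t_j}-K_{t_{j^-}}$ with bounded noise for sensitivity $2$. Summing along the chain $j,j^-,\dots$ gives $K_{t_j}$ up to $O(\log^3n)$. Between reports the target changes by at most $\lceil n/k\rceil$.

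For privacy, suppose we replace $\bot$ by an edge $e$ at position $s$. This lowers $K_t$ by one exactly when $t\ge s$ and the other edges up to time $t$ do not connect the endpoints of $e$. These times form an interval, so at most $2(1+\log_2k)$ released values change, each by $1$. An arbitrary change of one input consists of two such replacements. It therefore changes $O(\log n)$ values by at most $2$ each, as the noise requires.

*Lower bound.* Let $s=\lceil C\log n\rceil$. For $X,Y\in\{0,1\}^s$, define a gadget on the $4s$ vertices $v_{i,a}$ and $v'_{i,a}$, where $i\in\mathbb Z_s$ and $a\in\{0,1\}$. For each $i$ and $a$:

- The first party supplies an edge from $v_{i-1,a}$ to $v_{i,a}$ if $X_i=0$, and from $v_{i-1,a}$ to $v'_{i,a}$ if $X_i=1$.
- The second party supplies an edge from $v'_{i,a}$ to $v_{i,a\oplus Y_i}$.

Each party supplies $2s$ edges in a fixed order, and each bit controls two positions. Orient the edges as written. Every vertex has out-degree one, so components correspond to directed cycles. One trip around the layers takes $v_{0,a}$ to $v_{0,a\oplus\omega}$, where $\omega=\langle X,Y\rangle\bmod2$. Hence the gadget has $2-\omega$ components.

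Use Lemma 4.1(1) with $w=\lfloor n/(2k+2)\rfloor$. Each test draws a fair bit $\omega$ and holds $J=\lfloor w/(2s)\rfloor\ge1$ disjoint gadgets, padded with $\bot$. Given $\omega$, their pairs $(X,Y)$ are independent and uniform subject to $\langle X,Y\rangle\equiv\omega\pmod2$. The tests use at most $n$ vertices in total, and $V_Q=(2-\omega)J$.

Consider one gadget, fix all other inputs, and for the moment let its pair $(X,Y)$ be uniform. Lemma B.3, and Lemma B.4 with $\theta=\pi$, give
$$\mathbb E\,\Big|\mathbb E\big[(-1)^{\langle X,Y\rangle}\,\big|\,T^Q\big]\Big|\le\zeta,\qquad\text{where }\zeta=n^{-2}+O(s\delta).$$
Let $p_a$ be the probability that the parity is $a$, and let $P_a$ be the law of $T^Q$ given that parity. The inequality says that $\|p_0P_0-p_1P_1\|_1\le\zeta$. Hence $|p_0-p_1|\le\zeta$ and $\|P_0-P_1\|_1\le4\zeta$.

Switching the gadgets one at a time shows that the laws of $T^Q$ given $\omega=0$ and $\omega=1$ are within $4J\zeta$. By the two-point criterion, $V_Q$ is $(J/3,4J\zeta)$-hidden. Since $(k+1)J\zeta=O(1/n+n\delta)=o(1)$, Lemma B.1 rules out error $J/3=\Omega(n/(k\log n))$. ∎
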